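# PAC-Learning with Distance Ball Noise in Euclidean Space: A Characterization and Tight Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distance ball noise model of Jabbari, Holte and Zilles, an instance receives the true label of a random instance at distance less than $\rho$ from it. We characterize the concept classes over any Borel subset of $\mathbb{R}^n$ that are PAC-learnable under this noise, with no assumption on the distribution. The characterization uses a peeling process on the region where two concepts disagree. It implies that, for $n\ge2$, a class of closed half-spaces is learnable exactly if its bounding hyperplanes are pairwise at least $\rho$ apart. In particular, two nearby nested half-planes cannot be learned from any fixed number of examples, although they are learnable when the distribution is known. A learnable class that needs $L\ge1$ rounds of peeling has sample complexity $\tilde O(\epsilon^{-2\cdot6^L})$. For each such $L$, a class of two concepts over a subset of the integers attains this exponent.

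## 1 Introduction

Under the classical models of class noise, finite VC-dimension remains sufficient for PAC-learning [1, 15]. In these models the noise does not depend on the distribution of the instances. Jabbari, Holte and Zilles [12] proposed a framework in which it may (see also [11]). Their first new model, which they credit to Ben-David, labels an instance $x$ by drawing a second instance from the ball of radius $\rho$ around $x$ and reporting the true label of that instance. We call this *distance ball noise*. Mistakes occur only near the decision boundary, but there the noise rate can exceed $1/2$.

The results of [12] leave most concept classes undecided. Thresholds on the line are learnable. Half-spaces in $\mathbb{R}^n$ are learnable up to an error floor under a Lipschitz assumption on the distribution. Some class of finite VC-dimension is not learnable, because the noise can make two concepts identical. Finally, for an arbitrary noise model, finite VC-dimension suffices under two conditions. *Noise-distinctiveness* says that distant concepts have distant noisy versions, and *smoothness* says that an empirical version of this distance is accurate.

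Later work on instance-dependent noise bounds the flip probabilities [6, 14] or obtains error floors proportional to the average noise rate [10]. Closest to our setting, Bressan et al. [5] characterize when neighborhood averages of labels can be predicted from noise-free examples. We study the opposite direction, which obeys a different condition. For example, the averages of a single half-plane cannot be predicted in their sense, whereas we show that some infinite classes of half-planes can be learned from the noisy labels.

We determine how far the positive results for distance ball noise extend. There is a second obstacle besides concepts being made identical. A distribution can be spread over so many distant regions that the learner sees at most one example from each. The learner then observes only an *average* of local noisy distributions, and averages for different concepts may coincide even when the individual distributions never do. Whether this can happen turns out to be a combinatorial question, which is settled by repeatedly removing points from the region where two concepts disagree.

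Our contributions, all of which concern sample size and not running time, are as follows:

*(i)* a necessary and sufficient condition for learnability under distance ball noise over any Borel set $\mathcal X\subseteq\mathbb{R}^n$ (Theorem 1);

*(ii)* a classification of the learnable classes of closed half-spaces (Theorem 2). It shows that the threshold theorem of [12] fails in the plane for just two nested concepts, and that smoothness cannot be dropped from their general theorem, whatever the learning strategy;

*(iii)* the exact worst-case exponent, $2\cdot6^L$, of the sample complexity of learnable classes that need $L\ge1$ rounds of peeling (Theorems 3 and 4). By contrast, exponent $4$ always suffices for these classes when the distribution is known.

## 2 Preliminaries

Fix $\rho>0$ and a non-empty Borel set $\mathcal X\subseteq\mathbb{R}^n$. Concepts are Borel subsets of $\mathcal X$, identified with their indicator functions. Concept classes are assumed to meet the usual measurability conditions [4]. We write $\mathrm{err}_D(c,c')=\Pr_{x\sim D}[c(x)\ne c'(x)]$.

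Two points are *adjacent*, or *neighbors*, if their Euclidean distance is less than $\rho$. Thus every point is its own neighbor. A *step* leads from a point to a neighbor. Let $B(x)\subseteq\mathcal X$ be the set of neighbors of $x$. When the distribution $D$ is clear, put $W(x)=D(B(x))$.

**Definition 1.** *[12] Distance ball noise is given by $\Phi(c,D,x)=D(c\cap B(x))/W(x)$ for $x\in\mathrm{supp}(D)$. An example for $(c,D)$ is a pair $(x,y)\in\mathcal X\times\{0,1\}$, where $x$ is drawn from $D$ and $y=1$ with probability $\Phi(c,D,x)$.*

This is the model denoted by $\Phi^{\mathrm{dr}(\rho)}$ in [12]. As in the PAC model [17], error is measured against the noise-free target.

**Definition 2.** *The sample complexity $m_{\mathcal C}(\epsilon,\delta)$ is the least number of examples from which some learner, for every $c\in\mathcal C$ and every $D$, returns $h$ with $\mathrm{err}_D(h,c)\le\epsilon$ with probability at least $1-\delta$. It is infinite if there is no such number. The class $\mathcal C$ is learnable w.r.t. $\Phi$ if, for $\epsilon,\delta\in(0,1/2)$, this can be done with $h\in\mathcal C$ and a number of examples polynomial in $1/\epsilon$ and $1/\delta$.*

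Our lower bounds on $m_{\mathcal C}$ allow randomized learners and hypotheses outside $\mathcal C$. Our learners return members of $\mathcal C$.

Partition $\mathcal X$ into *cells* using a grid of half-open cubes of side $\rho/\sqrt n$. Any two points of a cell are adjacent. Two cells *touch* if they contain adjacent points. Each cell touches at most
$$\kappa=(2\lceil\sqrt n\,\rceil+1)^n$$
cells, including itself. If $Q^*$ is the union of the cells touching $Q$, then
$$D(Q)\le W(x)\le D(Q^*)\quad\text{for }x\in Q,\qquad\qquad\sum_QD(Q^*)\le\kappa.\tag{1}$$

We need three consequences. The first is a standard covering argument from kernel regression, cf. [8].

**Lemma 1.** *For every distribution $D$, every $z\in\mathcal X$ and all Borel sets $S,V\subseteq\mathcal X$:*

*(a)* $\displaystyle\int_{B(z)}\frac{dD(x)}{W(x)}\le\kappa$;

*(b)* $\displaystyle\int_S\frac{D(S\cap B(x))}{W(x)}\,dD(x)\ge\frac{D(S)^2}{\kappa}$;

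*(c)* $\displaystyle\int_S\int_{V\cap B(x)}\frac{D(V\cap B(u))}{W(u)^2}\,dD(u)\,dD(x)\ge\frac1{\kappa^4}\left(\int_S\frac{D(V\cap B(x))}{W(x)}\,dD(x)\right)^3$.

*Proof.* Cells of mass zero can be ignored. For (a), the set $B(z)$ meets at most $\kappa$ cells, and each contributes at most $1$ by (1). For (b), the integral is at least $\sum_QD(S\cap Q)^2/D(Q^*)$. Now apply the Cauchy–Schwarz inequality and (1).

For (c), consider an ordered pair $(Q,R)$ of touching cells. Put
$$a(x)=D(V\cap R\cap B(x)),\qquad g_{QR}=\int_{S\cap Q}\frac aW\,dD,\qquad e_{QR}=\int_{S\cap Q}a\,dD.$$
By (1), $g_{QR}\le D(V\cap R)$. Since $a\le W$, we also have $a/W\le\sqrt{a/D(Q)}$ on $Q$, so Cauchy–Schwarz gives $g_{QR}^2\le e_{QR}$. The part of the left side of (c) with $x\in Q$ and $u\in R$ is therefore at least
$$\frac{e_{QR}\,D(V\cap R)}{D(R^*)^2}\ge\frac{g_{QR}^3}{D(R^*)^2}.$$
By Hölder's inequality, the sum of these terms over all touching pairs is at least $(\sum g_{QR})^3/(\sum D(R^*))^2$. Here $\sum g_{QR}$ is the integral on the right side of (c), and $\sum D(R^*)\le\kappa^2$. □

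Let $v_D(c,c')=E_{x\sim D}|\Phi(c,D,x)-\Phi(c',D,x)|$. Part (a) and Fubini's theorem give
$$v_D(c,c')\le\kappa\,\mathrm{err}_D(c,c').\tag{2}$$

## 3 A combinatorial condition for learnability

### 3.1 Crossing and peeling

Fix two concepts $c_0,c_1$. The *sign* of a point is $s(x)=c_1(x)-c_0(x)$. Let $H=\{x\mid s(x)\ne0\}$ and $U=\mathcal X\setminus H$. The *label* $\ell(u)$ of $u\in U$ is the common value of the two concepts at $u$.

**Definition 3.** *The concepts $c_0,c_1$ cross if a point of sign $+1$ is adjacent to a point of sign $-1$.*

Under the uniform distribution on two such points, the concepts disagree everywhere and both noisy concepts equal $1/2$. Hence a class with a crossing pair has $m_{\mathcal C}(\epsilon,\delta)=\infty$ for all $\epsilon,\delta<1/2$. This is the obstacle identified in [12, Lemma 1].

To describe the second obstacle, view $U$ as a graph under adjacency.

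**Definition 4.** *A point $u\in U$ is pure if all its neighbors in $U$ have label $\ell(u)$. A mixed clique is a connected component of $U$ that contains both labels and whose points are pairwise adjacent. A block is a mixed clique or a set consisting of one pure point. A point of $U$ that lies in no block is blurred.*

Blocks are pairwise disjoint, and they act as detectors. If $H$ has no mass, the noise preserves the expected number of positive labels in a block. A surplus or deficit must therefore come from $H$, and its direction is evidence about the target. This evidence is unreliable if the block has neighbors of both signs, since their effects can cancel. It becomes reliable again once the neighbors of one sign are known to have little mass. This suggests an iteration.

**Definition 5.** *Let $H_0=H$. Given $H_j$ and $\sigma\in\{-1,+1\}$, call $u\in U$ $(j,\sigma)$-masked if $u$ is blurred, or if some point of its block is adjacent to a point of $H_j$ of sign $-\sigma$. Let*
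$$H_{j+1}=\{x\in H_j\mid x\text{ has a }(j,s(x))\text{-masked neighbor of each of the two labels}\}.$$
*For integers $L\ge0$ and $K\ge1$, a class $\mathcal C$ is $(L,K)$-peelable if no two of its concepts cross and, for every pair of its concepts, $H_L$ meets at most $K$ cells.*

All these sets are Borel. Indeed, the points with a neighbor in any given set form an open subset of $\mathcal X$. Moreover, the components of $U$ are open in $U$, and there are countably many because each cell meets at most one.

Our main result is the following.

**Theorem 1.** *For a concept class $\mathcal C$ over a Borel set $\mathcal X\subseteq\mathbb{R}^n$, the following are equivalent.*

*(a) $\mathcal C$ is learnable w.r.t. $\Phi$.*

*(b) $m_{\mathcal C}(1/450,1/4)<\infty$.*

*(c) $\mathcal C$ has finite VC-dimension and is $(L,K)$-peelable for some $L$ and $K$.*

Clearly (a) implies (b). Section 4 shows that (c) implies (a), and Section 5 shows that (b) implies (c).

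### 3.2 Half-spaces

We first apply the characterization to linear separators.

**Theorem 2.** *Let $\mathcal X=\mathbb{R}^n$ with $n\ge2$. A class of closed half-spaces is learnable w.r.t. $\Phi$ iff the bounding hyperplanes of any two distinct members are at distance at least $\rho$.*

*Proof.* The VC-dimension is at most $n+1$, so by Theorem 1 it suffices to examine pairs. Half-spaces with non-parallel boundaries cross near any common boundary point. For parallel boundaries, let $\xi$ be the coordinate along a unit normal.

Consider $\{\xi\ge a\}$ and $\{\xi\le b\}$. The two signs occur on opposite sides of the strip between the boundaries, so the concepts cross iff $|a-b|<\rho$. If they do not cross, then $H_1=\emptyset$, because only one label occurs in $U$.

Now consider $c_0=\{\xi\ge b\}$ and $c_1=\{\xi\ge a\}$ with $a<b$. These do not cross, since no point has sign $-1$. If $b-a\ge\rho$, every point of $U$ is pure. No point is then $(0,+1)$-masked, so $H_1=\emptyset$.

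If $b-a<\rho$, choose $0<\eta<\rho-(b-a)$. On any line normal to the boundaries, take the points $v,x,u,z$ with coordinates
$$a-\eta,\qquad a,\qquad b,\qquad b+\rho-\eta.$$
The points $u,v\in U$ are adjacent and have different labels. The point $z\in U$ is adjacent to $u$ but not to $v$. Hence $u$ and $v$ are blurred. Both are neighbors of $x\in H$, so $x\in H_j$ for all $j$. Thus every $H_j$ contains the hyperplane $\xi=a$, which meets infinitely many cells.

Consequently the class is $(1,1)$-peelable under the stated condition, and is not peelable otherwise. □

For $n=1$, the set $H$ in the last case is an interval that meets at most two cells. So thresholds of a common orientation are $(1,2)$-peelable. This recovers [12, Theorem 1], whose monotonicity argument concerns that case. Theorem 2 shows that the result does not extend to the two half-planes $\{\xi\ge0\}$ and $\{\xi\ge\rho/2\}$.

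## 4 Minimum distance strategies

Our learner does not estimate the noisy concept. It estimates the means of finitely many statistics, and returns a concept that can explain them under some distribution.

### 4.1 Separating two concepts

A *statistic* is a Borel function $f(x,y,x')$ with values in $[-1,1]$. We write $E_{c,D}f$ for its mean when $(x,y)$ is an example for $(c,D)$ and $x'$ is drawn independently from $D$. The next lemma allows the two concepts to come with different distributions.

**Lemma 2.** *Suppose that $c_0,c_1$ do not cross and that $H_L$ meets at most $K$ cells. There is a set $\mathcal F(c_0,c_1)$ of at most $12L+1$ statistics with the following property. If $0<\gamma\le1$ and two distributions $D_0,D_1$ satisfy $|E_{c_0,D_0}f-E_{c_1,D_1}f|\le\gamma$ for all $f\in\mathcal F(c_0,c_1)$, then*
$$D_\theta(H)\le22\kappa^2\gamma^{1/6^L}+\sqrt{2K\gamma}\qquad\text{for }\theta=0,1.$$

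*Proof.* Write $E_\theta$ for $E_{c_\theta,D_\theta}$ and $W_\theta(x)$ for $D_\theta(B(x))$.

*The set $H_L$.* Include the statistic
$$f_0=s(x)\Bigl(y-\frac{c_0(x')+c_1(x')}2\Bigr)\mathbf 1[x'\in B(x)].$$
By Definition 1, $E_\theta f_0=(\theta-\frac12)A_\theta$, where
$$A_\theta=\int\!\!\int_{B(x)}s(x)s(x')\,dD_\theta(x')\,dD_\theta(x).$$
The integrand is non-negative because the concepts do not cross. Hence
$$A_\theta\ge\sum_QD_\theta(H_L\cap Q)^2\ge D_\theta(H_L)^2/K.$$
The hypothesis gives $A_0+A_1\le2\gamma$, so $D_\theta(H_L)\le\sqrt{2K\gamma}$.

*The layers.* Put $t_j=\max\{\gamma,\,D_0(H\setminus H_j),\,D_1(H\setminus H_j)\}$. We show that
$$t_{j+1}\le13\kappa^{4/3}t_j^{1/6}\qquad\text{for }0\le j<L.\tag{3}$$
Since $t_0=\gamma$, this yields $t_L\le(13\kappa^{4/3})^{6/5}\gamma^{1/6^L}\le22\kappa^2\gamma^{1/6^L}$, which proves the lemma.

Partition $H_j\setminus H_{j+1}$ into at most four Borel sets $S$, each with a constant sign $\sigma$ and with a label $b$ such that no point of $S$ has a $(j,\sigma)$-masked neighbor of label $b$. Fix one such set. Let $V=\{u\in U\mid\ell(u)=b\}$, and let $Z$ be the set of points of $U$ that are not $(j,\sigma)$-masked. Then $Z$ is a union of blocks, and $V\cap B(x)\subseteq Z$ for all $x\in S$. Include the statistics
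$$f_1=\mathbf 1[x\in S],\qquad f_2=\mathbf 1[x\in S,\ y=b],\qquad f_3=\sigma\,(y-\ell(x))\,\mathbf 1[x\in Z].$$

Let $i$ be the index for which $c_i=b$ on $S$, and put $G_\theta=E_\theta f_2$. All neighbors in $H$ of a point of $S$ have sign $\sigma$, so $c_{1-i}$ assigns them the value $1-b$. Using Lemma 1(b) for the inequality, we get
$$G_i\ge\frac{D_i(S)^2}\kappa,\qquad\qquad G_{1-i}=\int_S\frac{D_{1-i}(V\cap B(x))}{W_{1-i}(x)}\,dD_{1-i}(x).\tag{4}$$

We use $f_3$ to bound $G_{1-i}$. For $u\in Z$, let $q_\theta(u)$ be the $D_\theta$-average of $\ell$ over $U\cap B(u)$, which is defined almost everywhere. At a pure point it equals $\ell(u)$. On a mixed clique it is constant and equals the average of $\ell$ over that clique. Thus $\int_Zq_\theta\,dD_\theta=\int_Z\ell\,dD_\theta$, and so
$$E_\theta f_3=\sigma\int_Z\bigl(\Phi(c_\theta,D_\theta,u)-q_\theta(u)\bigr)dD_\theta(u)=\sigma\int_Z\int_{H\cap B(u)}\frac{c_\theta(x)-q_\theta(u)}{W_\theta(u)}\,dD_\theta(x)\,dD_\theta(u).$$
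For $x\in H$, the numerator equals $(2\theta-1)s(x)|c_\theta(x)-q_\theta(u)|$. Therefore $E_\theta f_3=(2\theta-1)(J_\theta^+-J_\theta^-)$, where
$$J_\theta^\pm=\int_{\{s=\pm\sigma\}}\int_{Z\cap B(x)}\frac{|c_\theta(x)-q_\theta(u)|}{W_\theta(u)}\,dD_\theta(u)\,dD_\theta(x)\ge0.$$
A point of sign $-\sigma$ with a neighbor in $Z$ lies outside $H_j$. So $J_\theta^-\le\kappa t_j$ by Lemma 1(a), and the hypothesis for $f_3$ gives
$$J_0^++J_1^+\le\gamma+2\kappa t_j\le3\kappa t_j.$$

Now take $\theta=1-i$, $x\in S$ and $u\in V\cap B(x)$. Since $c_\theta(x)=1-b$,
$$|c_\theta(x)-q_\theta(u)|=\frac{D_\theta(V\cap B(u))}{D_\theta(U\cap B(u))}\ge\frac{D_\theta(V\cap B(u))}{W_\theta(u)}.$$
Lemma 1(c) and (4) yield $J_{1-i}^+\ge G_{1-i}^3/\kappa^4$. Hence $G_{1-i}\le(3\kappa^5t_j)^{1/3}$.

The hypothesis for $f_2$ now gives $G_i\le3\kappa^{5/3}t_j^{1/3}$. By (4), $D_i(S)\le\sqrt3\,\kappa^{4/3}t_j^{1/6}$. By the hypothesis for $f_1$, both $D_0(S)$ and $D_1(S)$ are at most $3\kappa^{4/3}t_j^{1/6}$. Summing over the at most four sets $S$ and adding $t_j$ proves (3). □

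### 4.2 From pairs to classes

To handle a whole class, we reduce it to a finite cover, as in [3] and in the proof of [12, Theorem 6]. We then select from the cover by a minimum distance rule in the style of Yatracos [18].

**Theorem 3.** *Let $\mathcal C$ be $(L,K)$-peelable with VC-dimension at most $d$, where $d\ge1$. Let $\epsilon,\delta\in(0,1/2)$ and*
$$\gamma=\min\Bigl\{\Bigl(\frac\epsilon{88\kappa^2}\Bigr)^{6^L},\ \frac{\epsilon^2}{32K}\Bigr\}.$$
*Then $\mathcal C$ is learnable w.r.t. $\Phi$ from $O\bigl(\gamma^{-2}(d\log\frac1\gamma+\log\frac1\delta)\bigr)$ examples. If $\mathcal C$ is finite, then $O\bigl(\gamma^{-2}\log\frac{(L+1)|\mathcal C|}\delta\bigr)$ examples suffice. The implied constants are absolute.*

*Proof.* Let $c$ be the target and $\alpha=\gamma/(8\kappa)$. Draw $m_1=O(\alpha^{-1}(d\log\frac1\alpha+\log\frac1\delta))$ instances. By [4], with probability at least $1-\delta/2$, every concept in $\mathcal C$ that agrees with $c$ on these instances has error at most $\alpha$. Form $\mathcal C'$ by choosing one concept for each labeling that $\mathcal C$ induces on them. On this event, some $c^*\in\mathcal C'$ has error at most $\alpha$. By (2), every statistic $f$ satisfies
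$$|E_{c,D}f-E_{c^*,D}f|\le2\kappa\alpha=\gamma/4.$$
Sauer's lemma gives $|\mathcal C'|\le(em_1/d)^d$, so $\log|\mathcal C'|=O(d\log\frac1\gamma+\log\frac1\delta)$. For finite $\mathcal C$ we may instead take $\mathcal C'=\mathcal C$.

Let $\mathcal F$ be the union of the sets $\mathcal F(c_0,c_1)$ over all pairs from $\mathcal C'$. By Hoeffding's inequality, $O(\gamma^{-2}\log\frac{(L+1)|\mathcal C'|}\delta)$ fresh examples, used in disjoint pairs, estimate $E_{c,D}f$ to within $\gamma/4$ for all $f\in\mathcal F$, with probability at least $1-\delta/2$.

Return any $\hat c\in\mathcal C'$ for which there is a distribution $D'$ such that every $E_{\hat c,D'}f$, $f\in\mathcal F$, is within $\gamma/2$ of its estimate. The pair $(c^*,D)$ meets this requirement, so $\hat c$ exists. The means for $(\hat c,D')$ and $(c^*,D)$ then differ by at most $\gamma$. Lemma 2 gives $\mathrm{err}_D(\hat c,c^*)\le\epsilon/4+\epsilon/4$, and so $\mathrm{err}_D(\hat c,c)\le\epsilon$. The first sample bound follows because $\log(L+1)=O(\log\frac1\gamma)$. □

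This proves that (c) implies (a) in Theorem 1. For fixed $n,d,K$ and $L\ge1$, the bound is $O(\epsilon^{-2\cdot6^L}\log\frac1{\epsilon\delta})$.

Peeling is needed only because $D$ is unknown. Following [12], call $\Phi$ *noise-distinctive* for $\mathcal C$ if there are polynomials $p_1:(0,1/2)\to(0,1/2)$ and $p_2:(0,1/2)\to(0,1)$ such that, for all $c,c',\bar c\in\mathcal C$, all $D$ and all $\epsilon\in(0,1/2)$,
$$\mathrm{err}_D(c',c)<p_1(\epsilon)\ \wedge\ \mathrm{err}_D(\bar c,c)>\epsilon\ \Rightarrow\ v_D(\bar c,c)-v_D(c',c)\ge p_2(\epsilon).$$

**Proposition 1.** *For a class $\mathcal C$ of finite VC-dimension, the following are equivalent: (a) no two concepts cross; (b) $\Phi$ is noise-distinctive for $\mathcal C$; (c) $\mathcal C$ is learnable w.r.t. $\Phi$ by a learner that is given $D$. For fixed $n$ and VC-dimension, $O(\epsilon^{-4}\log\frac1{\epsilon\delta})$ examples then suffice in (c).*

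*Proof.* The two-point distribution described after Definition 3 shows that (b) and (c) each imply (a). Under (a), Lemma 1(b) gives, for every pair,
$$v_D(c_0,c_1)\ge\int s(x)\bigl(\Phi(c_1,D,x)-\Phi(c_0,D,x)\bigr)dD(x)=\int_H\frac{D(H\cap B(x))}{W(x)}\,dD(x)\ge\frac{D(H)^2}\kappa.$$
Together with (2), this proves (b) with $p_1(\epsilon)=\epsilon^2/(2\kappa^2)$ and $p_2(\epsilon)=\epsilon^2/(2\kappa)$. For (c), run the learner of Theorem 3 with $D'=D$, with $\gamma=\epsilon^2/(4\kappa)$, and with the single statistic $s(x)y$ for each pair. The inequality above replaces Lemma 2. □

The half-planes $\{\xi\ge0\}$ and $\{\xi\ge\rho/2\}$ satisfy these conditions, yet by Theorem 2 they do not form a learnable class. So the smoothness assumption in [12, Theorem 6] cannot be removed, even if arbitrary learning strategies are allowed. Without noise, knowledge of $D$ can reduce the sample size [7, 9], but is never required for a class of finite VC-dimension. Here it is required for a class of two concepts.

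## 5 Lower bounds

We use Le Cam's method of comparing two mixtures [13]. To make a single distribution look like a mixture, we spread it over many places and make an independent random choice at each. This device is standard; it appears, for example, in lower bounds for deterministic labels [2]. The work lies in constructing mixtures that match. Throughout, $\mathrm{TV}$ denotes total variation distance.

### 5.1 Mixtures of local distributions

Fix $c_0,c_1$. Write $|w|$ for the total mass of a finitely supported measure $w$, and $\mathbf e_x$ for the unit mass at $x$.

**Definition 6.** *A scheme is a non-zero finitely supported measure $\nu$ on $\mathcal X$ together with two decompositions $\nu=\sum_rw_{\theta,r}$, one for each side $\theta\in\{0,1\}$, into finitely many non-zero measures called pieces. Put*
$$\pi_\theta(x)=\sum_{r:\,w_{\theta,r}(x)>0}w_{\theta,r}(x)\,\Phi\Bigl(c_\theta,\frac{w_{\theta,r}}{|w_{\theta,r}|},x\Bigr).$$
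*The mass of the scheme is $|\nu|$, and its charge is $\pi_1-\pi_0$. Its laws $P_0,P_1$ are given by $P_\theta(x,1)=\pi_\theta(x)/|\nu|$ and $P_\theta(x,0)=(\nu(x)-\pi_\theta(x))/|\nu|$.*

To sample from $P_\theta$, choose a piece $w$ of side $\theta$ with probability $|w|/|\nu|$ and draw one example for $(c_\theta,w/|w|)$. The two laws have the same marginal on $\mathcal X$, and
$$\mathrm{TV}(P_0,P_1)=\|\pi_1-\pi_0\|_1/|\nu|.\tag{5}$$

Schemes can be multiplied by positive numbers, and they can be added by concatenating their lists of pieces. Mass and charge are linear under these operations. When describing a scheme, we list only the pieces with more than one point. The rest of $\nu$ is split into one-point pieces, which are noise-free.

**Lemma 3.** *Let $m\ge1$, $\beta>0$ and $N>20m(m+1)/\beta$. Suppose that $N$ schemes each satisfy $\nu(H)\ge\beta|\nu|$, and that no two of their supports contain adjacent points. Let $\bar P_\theta$ be the average of their laws on side $\theta$. If $\mathrm{TV}(\bar P_0^m,\bar P_1^m)\le1/4$, then $m_{\{c_0,c_1\}}(\beta/10,1/4)>m$.*

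*Proof.* For the target $c_\theta$, generate $D$ as follows. Independently in each scheme, choose a piece $w$ of side $\theta$ with probability $|w|/|\nu|$. Let $D$ be the average of the $N$ normalized pieces. As the supports are not adjacent, the noise on each piece is the same as if that piece were alone. The expectation $\bar\beta$ of $D(H)$ is at least $\beta$ and does not depend on $\theta$.

Suppose that a learner succeeds with $m$ examples. Let $h$ be its output and $x$ a fresh instance. Put $e_\theta=\Pr[x\in H,\ h(x)\ne c_\theta(x)]$, where the probability includes the choice of $D$. Conditioned on $D$, this probability is at most $\beta/10+D(H)/4$. Hence
$$e_0+e_1\le\beta/5+\bar\beta/2.$$

Each of the $m+1$ draws comes from a uniformly random scheme. Conditioned on any sequence of distinct schemes, the draws are independent with the laws of those schemes. Their joint law is therefore within $m(m+1)/(2N)$ of $\bar P_\theta^{m+1}$ in total variation. Under $\bar P_\theta^{m+1}$, the point $x$ is independent of the sample, and its law does not depend on $\theta$. For each $x\in H$, the two error probabilities sum to at least $1-\mathrm{TV}(\bar P_0^m,\bar P_1^m)\ge3/4$. Thus
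$$e_0+e_1\ge3\bar\beta/4-m(m+1)/N.$$
The two bounds give $\beta/20\le m(m+1)/N$, a contradiction. □

Three elementary schemes allow us to create, move and cancel charge.

**Lemma 4.** *The following schemes exist.*

*(S1) If $x\in H$ has neighbors $u,v\in U$ of different labels: a scheme on $\{x,u,v\}$ of mass $6$, with $\nu(H)=2$ and charge $s(x)(\mathbf e_u+\mathbf e_v)$.*

*(S2) If $u,v\in U$ are adjacent and have different labels: schemes on $\{u,v\}$ of mass $4$ with either of the charges $\pm(\mathbf e_u-\mathbf e_v)$.*

*(S3) If $u$ is blurred: schemes of mass at most $38$, supported in $U$ within three steps of $u$, with either of the charges $\pm\mathbf e_u$.*

*Proof.* For (S1), name the two neighbors $u_0,u_1$ so that $\ell(u_i)=c_i(x)$. Give each of the three points mass $2$. On side $\theta$, use the piece $2(\mathbf e_x+\mathbf e_{u_{1-\theta}})$. Then $\pi_\theta(x)=\pi_\theta(u_{1-\theta})=1$ and $\pi_\theta(u_\theta)=2c_\theta(x)$, which gives the stated charge.

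For a scheme supported in $U$, exchanging the sides negates the charge. So one sign suffices in (S2) and (S3). For (S2), use $\nu=2(\mathbf e_u+\mathbf e_v)$ as a piece on one side only. Call an edge of $U$ *bichromatic* if its ends have different labels. Multiples of (S2) move charge along such an edge, at a cost in mass of $4$ per unit.

For (S3), write $T(z)=U\cap B(z)$. Since $u$ is not pure, it lies on a bichromatic edge $uv$. We claim that some bichromatic edge $ab$ with an end in $\{u,v\}$ has $T(a)\ne T(b)$. If $uv$ is not such an edge, put $T=T(u)=T(v)$. If all $z\in T$ had $T(z)=T$, then $T$ would be a mixed clique containing $u$. So some $z\in T$ has $T(z)\ne T$. This point is adjacent to both $u$ and $v$, and its label differs from one of theirs. The claim follows.

Name the ends so that some $z\in U$ is adjacent to $a$ but not to $b$. Use $\nu=\lambda(\mathbf e_a+\mathbf e_b+\mathbf e_z)$ as a piece on side $1$ only. Up to a common sign, the charges at $(a,b,z)$ are
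$$(-2,\,3,\,0)\ \text{ if }\ell(z)=\ell(a)\text{ and }\lambda=6,\qquad\qquad(-2,\,\tfrac32,\,\tfrac32)\ \text{ if }\ell(z)\ne\ell(a)\text{ and }\lambda=3.$$
In both cases they sum to $1$. Move them to $a$ along bichromatic edges, at cost $12$. Then move the resulting unit to $u$ along at most two bichromatic edges, at cost at most $8$. The total mass is at most $18+12+8=38$. □

### 5.2 Peeling is necessary

A point that survives many rounds of peeling yields a scheme whose laws are nearly equal. Each unit of charge is either cancelled or pushed along a long walk, which dilutes it.

**Lemma 5.** *Let $L\ge1$ and $x\in H_L$. There is a scheme, supported within $3L+1$ steps of $x$, with $\nu(H)\ge|\nu|/45$ and $\mathrm{TV}(P_0,P_1)\le1/(3L)$.*

*Proof.* The point $x$ has two $(L-1,s(x))$-masked neighbors of different labels. Start with (S1) for these points. This creates two unit charges, which we process separately.

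Suppose that a unit charge of sign $\sigma$ sits at a $(j,\sigma)$-masked point $u$. If $u$ is blurred, cancel the charge by (S3) and stop. If $u$ is not blurred and $j=0$, leave the charge and stop.

Otherwise, some $u'$ in the block of $u$ is adjacent to a point $x'\in H_j$ of sign $-\sigma$. Move the charge to $u'$. If $u'\ne u$, the block is a mixed clique, so at most two copies of (S2) are needed. Since $j\ge1$, the point $x'$ has a $(j-1,-\sigma)$-masked neighbor $u''$ with $\ell(u'')\ne\ell(u')$. Add (S1) for $x',u',u''$. This cancels the charge at $u'$ and creates a unit charge of sign $-\sigma$ at $u''$. Continue from $u''$ with $j-1$ in place of $j$. Points may be revisited, since schemes simply add.

Each charge advances at most $L-1$ times, by at most three steps each time. So the support lies within $1+3(L-1)+3=3L+1$ steps of $x$. If $r$ copies of (S1) are used, then
$$\nu(H)=2r,\qquad\qquad6r\le|\nu|\le14r+76\le90r.$$
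If both charges are cancelled, the laws are equal. Otherwise $r\ge L$ and the final charge has $\ell_1$-norm at most $2$. The claim follows from (5). □

*Proof of Theorem 1.* It remains to show that (b) implies (c). Suppose that $m\ge1$ examples suffice for $\epsilon=1/450$ and $\delta=1/4$. Then no two concepts cross.

In particular, a shattered set contains no two distinct adjacent points, so distributions on it are noise-free. Suppose that a set of size $4m$ is shattered. Under the uniform distribution on it and a uniformly random labeling, every learner has expected error at least $3/8>\epsilon+\delta$. So the VC-dimension is less than $4m$.

Put $L=2m$, $N=900m(m+1)+1$ and $K=N\kappa^{6L+3}$. Suppose that, for some pair of concepts, $H_L$ meets more than $K$ cells. The points within $6L+3$ steps of a given point lie in at most $\kappa^{6L+3}$ cells. We can therefore greedily choose $N$ points of $H_L$ that are pairwise more than $6L+3$ steps apart. Their schemes from Lemma 5 have non-adjacent supports, and
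$$\mathrm{TV}(\bar P_0^m,\bar P_1^m)\le m/(3L)=1/6.$$
Lemma 3 with $\beta=1/45$ contradicts the choice of $m$. Hence $\mathcal C$ is $(L,K)$-peelable. □

### 5.3 The exponent is optimal

Each round of peeling costs a sixth root in (3). We show that this loss cannot be avoided, already for two concepts in one dimension. The value of $\rho$ below is immaterial, since the input space can be rescaled.

**Theorem 4.** *Let $L\ge1$ and $\rho=3/2$. There are a set $\mathcal X\subset\mathbb{Z}$ and an $(L,1)$-peelable class $\mathcal C$ of two concepts over $\mathcal X$ such that*
$$m_{\mathcal C}(\epsilon,1/4)\ge\bigl(20(3L+14)\,\epsilon\bigr)^{-2\cdot6^L}\qquad\text{for }0<\epsilon\le\frac1{40(3L+14)}.$$
*Consequently $m_{\mathcal C}(\epsilon,1/4)=\Theta(\epsilon^{-2\cdot6^L})$ as $\epsilon\to0$, with constants depending only on $L$.*

*Proof.* Let $\mathcal X$ consist of the integers not divisible by $3L+4$. Its adjacency graph consists of infinitely many disjoint paths. Name the points of each path, in order,
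$$z,\ u_0,\ v_0,\ x_1,\ u_1,\ v_1,\ \dots,\ x_L,\ u_L,\ v_L.$$
Both concepts label $z$ and all $u_k$ by $1$, and all $v_k$ by $0$. They disagree at $x_k$, with $s(x_k)=(-1)^k$.

The concepts do not cross. The points $u_0,v_0$ are blurred, and $\{u_k,v_k\}$ is a mixed clique for $k\ge1$. Each round of peeling therefore removes exactly the last remaining $x_k$. So $H_j$ consists of $x_1,\dots,x_{L-j}$ in each path, and $H_L=\emptyset$. The bound for finite classes in Theorem 3 gives $m_{\mathcal C}(\epsilon,1/4)=O(\epsilon^{-2\cdot6^L})$.

*A scheme that takes a sixth power.* Let $1\le k\le L$, $0<t\le1/4$ and $a=2t^2$. Put
$$\nu=(1-t)\mathbf e_{v_{k-1}}+t\,\mathbf e_{x_k}+a\,\mathbf e_{u_k}+(1-2a)\mathbf e_{v_k}.$$
On the side with $c_\theta(x_k)=1$, use the piece $(1-t)\mathbf e_{v_{k-1}}+t\,\mathbf e_{x_k}$. On the other side, use the piece $a\,\mathbf e_{x_k}+a\,\mathbf e_{u_k}+(1-2a)\mathbf e_{v_k}$, which is possible because $a\le t$. The values of $\pi_\theta$ are as follows.

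| | $v_{k-1}$ | $x_k$ | $u_k$ | $v_k$ |
|---|---|---|---|---|
| $c_\theta(x_k)=1$ | $t(1-t)$ | $t^2$ | $a$ | $0$ |
| $c_\theta(x_k)=0$ | $0$ | $a/2$ | $a^2$ | $a(1-2a)/(1-a)$ |

There is no charge at $x_k$, since $a/2=t^2$. Move the charge at $u_k$ to $v_k$ by (S2). As
$$a-a^2-\frac{a(1-2a)}{1-a}=\frac{a^3}{1-a},$$
we obtain a scheme of mass at most $3$, with $\nu(H)=t$ and charge
$$(-1)^k\Bigl(t(1-t)\,\mathbf e_{v_{k-1}}+\frac{8t^6}{1-2t^2}\,\mathbf e_{v_k}\Bigr).\tag{6}$$

*Chaining the schemes.* Let $t_1=10(3L+14)\epsilon\le1/4$, and define $t_{k+1}\in(0,1/2]$ by
$$t_{k+1}(1-t_{k+1})=\frac{8t_k^6}{1-2t_k^2}.$$
For $t_k\le1/4$ the right side is at most $16t_k^6<1/4$. So $t_{k+1}$ exists and satisfies $2t_{k+1}\le(2t_k)^6$. In particular $t_{k+1}\le1/4$.

Add the schemes (6) with $t=t_k$ for $k=1,\dots,L$. Because the signs alternate, the charges at $v_1,\dots,v_{L-1}$ cancel. The charge at the blurred point $v_0$ has size at most $1/4$. Cancel it by (S3), at cost at most $10$. The only remaining charge is at $v_L$, and its size $\tau$ satisfies
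$$\tau\le t_{L+1}\le\tfrac12(2t_1)^{6^L}.$$
Finally, add $2(\mathbf e_{u_L}+\mathbf e_{v_L})$ as a piece on both sides, which leaves the charge unchanged. The resulting scheme has $4\le|\nu|\le3L+14$ and $\nu(H)\ge t_1\ge10\epsilon|\nu|$.

*Comparing the laws.* The two laws differ only at $(v_L,0)$ and $(v_L,1)$, by $\tau/|\nu|$ at each. Owing to the last piece, both outcomes have probability at least $1/|\nu|$. Hence
$$\mathrm{KL}(P_1\|P_0)\le\chi^2(P_1\|P_0)\le2\tau^2/|\nu|\le\tau^2/2.$$
Place copies of this scheme on $N$ different paths. Since their supports are disjoint, the averaged laws have the same divergence. For $m=\lfloor(2t_1)^{-2\cdot6^L}\rfloor$, Pinsker's inequality gives
$$\mathrm{TV}(\bar P_0^m,\bar P_1^m)\le\tau\sqrt m/2\le1/4.$$
Lemma 3, with $\beta=10\epsilon$ and $N$ large enough, yields $m_{\mathcal C}(\epsilon,1/4)\ge m+1$, as required. □

In particular, no fixed number of rounds suffices in Theorem 1, and no fixed polynomial degree covers all learnable classes of two concepts.

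## 6 Conclusions

Under distance ball noise in Euclidean space, a class of finite VC-dimension is learnable with knowledge of the distribution exactly if no two of its concepts cross. Without that knowledge, it is also necessary, and then sufficient, that a bounded number of peeling rounds confines every disagreement region to a bounded number of cells. In the worst case, each additional round multiplies the exponent of the sample complexity by six. This resembles facial reduction for linear matrix inequalities, where each round halves the exponent in the error bound [16].

The exponent $2\cdot6^L$ is a worst case over input spaces and classes, and particular classes may need fewer examples. We have not optimized the dependence on $K$ or on the dimension. Our proofs use the bounded number of touching cells and the symmetry of adjacency, so they do not cover arbitrary metric spaces or the weight ball model of [12].
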